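# On the Worst-Case Generalization Error of Differentially Private Algorithms for Regular Losses via Gaussian Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a differentially private algorithm can overfit a given hypothesis class under a given data distribution. For $\varepsilon\le1$, we answer this question for every loss whose centered differences satisfy a reverse Hölder inequality. Such losses include the zero–one loss under any distribution and the squared loss of linear predictors under any log-concave distribution, and in both cases the answer is tight up to universal constants. In the first part, we show that the largest expected generalization error of an $\varepsilon$-private algorithm on $N$ samples is of order
$$\inf_{r>0}\big\{\varepsilon r+\Gamma(r)/\sqrt N\big\},$$
where $\Gamma(r)$ is the largest Gaussian width of a set of centered losses that is $r$-separated in $L_1$. Under an $L_4$–$L_2$ norm equivalence, the same formula holds for Gaussian and order-two Rényi differential privacy. In the second part, we give a high-probability bound for the zero–one loss and show that it is tight in the sub-Gaussian range of confidence levels.

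**Index Terms.** Generalization error, differential privacy, Gaussian width, generic chaining, exponential mechanism.

## I. Introduction

A learning algorithm receives a dataset $S=(Z_1,\dots,Z_N)$, drawn i.i.d. from a distribution $P$ on a measurable space $\mathcal Z$, and returns a random hypothesis $W$ from a countable set $\mathcal W$. For a loss function $\ell$, define the centered loss and the generalization error by
$$f_w(z):=\mathbf E[\ell(w,Z)]-\ell(w,z),\qquad \mathrm{gen}(W,S):=\frac1N\sum_{i=1}^N f_W(Z_i).$$
We assume throughout that $\sigma:=\sup_w\|f_w\|_{L_2(P)}$ is finite.

There are two classical reasons for this error to be small. One is uniform convergence, which uses the class and ignores the algorithm. The other is stability. For example, an $\varepsilon$-differentially private ($\varepsilon$-DP) algorithm has error $O(\varepsilon)$ for every loss in $[0,1]$ [1], [2]. This bound and its refinements, such as [3], use the algorithm and ignore the class.

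Rodríguez-Gálvez, Bassi and Skoglund [4] combined the two when $\mathcal Z$ is finite. They covered the set of types and applied the mutual information bound of [5]. For $\sigma_0$-sub-Gaussian losses and permutation-invariant $\varepsilon$-DP algorithms with $\varepsilon\le1$, this gives
$$|\mathbf E\,\mathrm{gen}(W,S)|\le\sqrt{2\sigma_0^2(|\mathcal Z|-1)\log(1+e\varepsilon N)/N}.\tag{1}$$
Liu, Shiu, Wang and Gündüz [6] sharpened the covering argument and obtained high-probability bounds through maximal leakage. These bounds depend on the learning problem only through $|\mathcal Z|$ and $\sigma_0$.

The best possible bound that combines privacy with the structure of the problem is
$$\mathsf G(N,\varepsilon):=\sup\big\{\mathbf E\,\mathrm{gen}(W,S):\ P_{W|S}\text{ is }\varepsilon\text{-DP}\big\},$$
where $P$, $\ell$ and $\mathcal W$ are fixed. We compare it with
$$\mathsf K(N,\varepsilon):=\inf_{r>0}\Big\{\varepsilon r+\frac{\Gamma(r)}{\sqrt N}\Big\},\tag{2}$$
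where $\Gamma(r)$ is the Gaussian width of the class at $L_1$ resolution $r$ (Definition 1). For all $N$ and $0<\varepsilon\le1$, we prove the following.

- The bound $\mathsf G\le C\mathsf K$ always holds (Theorem 3).
- For *regular* losses (Definition 3), the reverse bound also holds, with a constant that depends only on the regularity parameter (Theorem 4). In particular, $\mathsf G\asymp\mathsf K$ with universal constants for every classification problem with the zero–one loss.
- Under an $L_4$–$L_2$ norm equivalence, $\mathsf K$ also gives the worst case for Gaussian and order-two Rényi differential privacy (Theorem 8). These variants were left for future work in [6].
- For the zero–one loss, we obtain a high-probability bound that is tight in the sub-Gaussian range (Theorem 9).

Thus, for regular losses, worst-case private overfitting is determined up to constants by the pairwise distances between hypotheses. Without privacy this is false. Under an atomless $P$, the indicators of finite sets are all at distance zero, yet one of them fits the sample exactly. We do not determine $\mathsf G$ for irregular losses; see Section V.

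To our knowledge, no earlier bound for private algorithms is tight for each class and each distribution. The closest two-sided results have no privacy constraint. Talagrand's majorizing measure theorem describes Gaussian widths [7]. The Bernoulli theorem of Bednorz and Latała [8], recently given an information-theoretic proof by Liu and Zadik [9], splits a Rademacher average into an $\ell_1$ part and a Gaussian part. This split suggested the form of (2). Chaining was combined with mutual information in [10]. Liu [11] and Chu and Raginsky [12] proved two-sided bounds for information-constrained selection from a Gaussian process. An information constraint holds on average over the data, whereas our lower bound requires an algorithm that is private on every dataset.

### Notation

We write $Pf=\int f\,dP$ and $P_Nf=\frac1N\sum_if(Z_i)$, and $\|\cdot\|_p$ denotes the $L_p(P)$ norm. The letters $c,C$ denote positive universal constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. Logarithms are natural, and outputs of probability zero are ignored.

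## II. Preliminaries

### A. Gaussian Widths and Chaining

Let $\xi$ be the centered Gaussian process on $L_2(P)$ with $\mathbf E[\xi(f)\xi(g)]=P(fg)$.

**Definition 1.** The *Gaussian width* of a finite nonempty set $F\subseteq\mathcal W$ is $\gamma(F):=\mathbf E\max_{w\in F}\xi(f_w)$. The set $F$ is *$r$-separated* if $\|f_w-f_{w'}\|_1>r$ for all distinct $w,w'\in F$. We define
$$\Gamma(r):=\sup\{\gamma(F):F\text{ is finite and }r\text{-separated}\}.$$

Sudakov's inequality [7] states that $\gamma(F)\ge c\rho\sqrt{\log|F|}$ if all $L_2$ distances within $F$ are at least $\rho$. Hence, when $\Gamma(r)<\infty$, there is a finite maximal $r$-separated set $F$. We call it an *$r$-net*. It comes with a map $\pi:\mathcal W\to F$ such that $\|f_w-f_{\pi(w)}\|_1\le r$.

We use the majorizing measure theorem in the following form.

**Lemma 1.** *Let $F$ be finite, with the functions $f_w$, $w\in F$, distinct in $L_2(P)$. There are successively finer partitions $\mathcal P_0=\{F\},\mathcal P_1,\dots,\mathcal P_J$, ending in singletons, with $|\mathcal P_j|\le2^{2^j}$. Write $A_j(w)$ for the cell of $\mathcal P_j$ that contains $w$. There are also a point $w_0\in F$, numbers $D_j(w)$ determined by $A_j(w)$, and functions $h_{j,w}$ determined by $A_{j+1}(w)$, with the following properties.*

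1. *We have $f_w=f_{w_0}+\sum_{j<J}h_{j,w}$. Each $h_{j,w}$ equals $f_a-f_b$ for some $a,b\in F$, and $\|h_{j,w}\|_2\le D_j(w)$.*
2. *The number $D_j(w)$ is nonincreasing in $j$ and vanishes exactly when $A_j(w)$ is a singleton. If $h_{j,w}\ne0$, then $D_{j+1}(w)\le D_j(w)/2$.*
3. *We have $T:=\max_w\sum_j2^{j/2}D_j(w)\le C\gamma(F)$.*
4. *Let $U_{j,w}$ be random variables determined by $A_{j+1}(w)$, and let $s>0$. If $\mathbf P(|U_{j,w}|>tsD_j(w))\le4e^{-t^2/2}$ for all $t>0$, then*
$$\Big(\mathbf E\max_{w\in F}\Big|\sum_jU_{j,w}\Big|^2\Big)^{1/2}\le CsT.$$

This is standard generic chaining. The derivation is included in Appendix A.

### B. Differential Privacy

**Definition 2** ([13]–[15]). An algorithm is $(\varepsilon,\delta)$-DP if, for all datasets $s,s'$ that differ in one entry and all $\mathcal V\subseteq\mathcal W$,
$$\mathbf P(W\in\mathcal V\mid s)\le e^\varepsilon\,\mathbf P(W\in\mathcal V\mid s')+\delta.$$
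It is $\varepsilon$-DP if $\delta=0$. It is $(2,\varepsilon^2)$-Rényi DP if $\chi^2(P_{W|s}\|P_{W|s'})\le e^{\varepsilon^2}-1$ for all such pairs. It is $\varepsilon$-Gaussian DP if each pair $(P_{W|s},P_{W|s'})$ is a post-processing of $(\mathcal N(0,1),\mathcal N(\varepsilon,1))$.

### C. Regular Losses

The Cauchy–Schwarz inequality gives $\|\Delta\|_2^4\le\|\Delta\|_1\|\Delta\|_3^3$, with equality when $|\Delta|$ takes a single nonzero value. Our assumption reverses this inequality.

**Definition 3.** For $B\ge1$, the loss is *$B$-regular* if every difference $\Delta=f_w-f_{w'}$ satisfies
$$\|\Delta\|_1\,\|\Delta\|_3^3\le B\,\|\Delta\|_2^4.$$

Informally, each difference has one dominant amplitude. That amplitude, and the probability with which it occurs, may depend on the pair. There are two main examples.

1. **The zero–one loss is $4$-regular for every class and every $P$.** Here $\Delta=a-Pa$, where $a$ takes values in $\{-1,0,1\}$. For independent $Z,Z'\sim P$,
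$$\|\Delta\|_1\le\mathbf E|a(Z)-a(Z')|\le\mathbf E\big(a(Z)-a(Z')\big)^2=2\|\Delta\|_2^2.\tag{3}$$
Since $|\Delta|\le2$, we also have $\|\Delta\|_3^3\le2\|\Delta\|_2^2$. In the same way, a loss with values in $\{0,1,\dots,k\}$ is $4k$-regular.

2. **Norm equivalence implies regularity.** Suppose that all differences satisfy
$$\|\Delta\|_4\le\kappa\|\Delta\|_2.\tag{4}$$
Then the loss is $\kappa^2$-regular, because $\|\Delta\|_3^3\le\|\Delta\|_2\|\Delta\|_4^2$. Condition (4) holds with a universal $\kappa$ when $P$ is log-concave and each $\ell(w,\cdot)$ is a polynomial of degree at most two [16]. This covers least squares with jointly log-concave features and responses, in any dimension.

## III. Average Bounds

### A. General Losses

The upper bound uses the posterior of a single sample, as do the individual-sample bounds of [17]. Define
$$M_w(z):=\frac1N\sum_{i=1}^N\frac{\mathbf P(W=w\mid Z_i=z)}{\mathbf P(W=w)}-1,\qquad X(f):=\int fM_W\,dP.$$
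By Bayes' rule, $X(f)=\mathbf E[(P_N-P)f\mid W]$. In particular, $\mathbf E\,\mathrm{gen}(W,S)=\mathbf E X(f_W)$.

The empirical process need not be sub-Gaussian with respect to $L_2(P)$. Privacy makes its conditional expectation $X$ sub-Gaussian.

**Lemma 2.** *If the algorithm is $\varepsilon$-DP with $\varepsilon\le1$, then every $f\in L_2(P)$ satisfies*
$$|X(f)|\le2\varepsilon\|f\|_1,\qquad \mathbf E e^{X(f)}\le\exp\big(3\|f\|_2^2/N\big).$$

We apply the second estimate on a net and the first to what the net leaves out.

**Theorem 3.** *For every loss with $\sigma<\infty$ and every $\varepsilon$-DP algorithm with $0<\varepsilon\le1$,*
$$|\mathbf E\,\mathrm{gen}(W,S)|\le C\,\mathsf K(N,\varepsilon).$$

Lemma 2 and Theorem 3 are proved in Appendix B.

*Remark 1.* If $\mathcal Z$ is finite, the functions $f_w$ lie in a ball of radius $\sigma$ and dimension at most $|\mathcal Z|-1$. Hence $\mathsf K\le\sigma\min\{2\varepsilon,\sqrt{(|\mathcal Z|-1)/N}\}$. Since $\sigma\le\sigma_0$, Theorem 3 implies (1) up to a constant, and it does not require permutation invariance.

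### B. Regular Losses

Our main result shows that Theorem 3 is tight for each regular problem.

**Theorem 4.** *Let the loss be $B$-regular, let $N\ge1$, and let $0<\varepsilon\le1$. Then*
$$\frac cB\,\mathsf K(N,\varepsilon)\le\mathsf G(N,\varepsilon)\le C\,\mathsf K(N,\varepsilon).$$
*The lower bound is achieved by a permutation-invariant algorithm with finitely many outputs.*

The algorithm is designed with knowledge of $P$ and is private on all datasets. It descends a tree, using an exponential mechanism [18] at each node. Nested soft maxima of this kind appear in nested logit models [19] and Ruelle cascades [20], and chaining was used for private query release in [21]. Here one nested soft maximum gives both the privacy guarantee and a comparison with the Gaussian process.

Consider a finite rooted tree with leaf set $F$. We write $w\in A$ if the leaf $w$ lies below the node $A$. Each internal node $A$ has $n_A$ children and an inverse temperature $\beta_A>0$. We assume that $\beta_A$ is nondecreasing from the root toward the leaves. For $y\in\mathbb R^F$, put $\Phi_w(y)=y_w$ at the leaves, and define
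$$\Phi_A(y):=\frac1{\beta_A}\log\Big(\frac1{n_A}\sum_{A'\text{ child of }A}e^{\beta_A\Phi_{A'}(y)}\Big).$$
Let $\Phi$ be the function at the root. Starting at the root, move from $A$ to its child $A'$ with probability
$$p_y(A'\mid A):=\frac1{n_A}e^{\beta_A(\Phi_{A'}(y)-\Phi_A(y))},$$
and let $q_y$ be the law of the leaf reached. Finally, define the seminorm
$$[v]:=\max_{w\in F}\sum_{\text{internal }A\ni w}\beta_A\Big(\max_{a\in A}v_a-\min_{a\in A}v_a\Big).$$

**Lemma 5.** *The function $\Phi$ is smooth and convex, with bounded Hessian, $\Phi(0)=0$ and $\nabla\Phi(y)=q_y$. For all $y,v\in\mathbb R^F$:*

1. *$0\le\max_wy_w-\Phi(y)\le\max_w\sum_{\text{internal }A\ni w}\beta_A^{-1}\log n_A$;*
2. *$e^{-[v]}q_y(w)\le q_{y+v}(w)\le e^{[v]}q_y(w)$ for every $w$;*
3. *$\nabla^2\Phi(y+v)\succeq e^{-[v]}\,\nabla^2\Phi(y)$.*

The proof is in Appendix C. The next proposition says that on a sufficiently separated set, a private algorithm recovers a constant fraction of the Gaussian width.

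**Proposition 6.** *There is a universal constant $c_0\in(0,1)$ with the following property. Let the loss be $B$-regular, let $0<\varepsilon\le1$, and let $F$ be a finite $r$-separated set such that*
$$\gamma(F)\le\frac{c_0}B\,\varepsilon r\sqrt N.\tag{5}$$
*Then some permutation-invariant $\varepsilon$-DP algorithm with outputs in $F$ satisfies*
$$\mathbf E\,\mathrm{gen}(W,S)\ge\frac{\gamma(F)}{4\sqrt N}.$$

*Proof sketch.* Take the tree of Lemma 1, and truncate each increment at a level proportional to $BD_j^2/r$. By regularity and separation, this removes only a small part of the increment in $L_2$. At depth $j$, use an inverse temperature proportional to $2^{j/2}/(D_j\sqrt N)$. The privacy cost at this depth is then of order $B2^{j/2}D_j/(r\sqrt N)$. Its sum over $j$ is a multiple of the chaining sum $T$, so it is at most $\varepsilon$ under (5). Part 3 of Lemma 5 lets us replace the data by a Gaussian process at the cost of a constant factor. $\square$

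The full proof is in Appendix D. To obtain Theorem 4, we remove condition (5) by letting the algorithm pad its input with fresh samples. This is done in Appendix E.

*Remark 2.* Formula (2) satisfies $\mathsf K(N,\varepsilon)=\varepsilon\,\mathsf K(N\varepsilon^2,1)$. For regular losses, privacy at level $\varepsilon$ therefore scales the error by $\varepsilon$ and replaces the sample size by $N\varepsilon^2$.

*Remark 3.* For an arbitrary real-valued loss, consider the membership inference attack that declares $z$ a training point when $\ell(W,z)\le t$ [22]. Its advantage is the expected generalization error of the zero–one loss $\mathbf 1\{\ell>t\}$. For each fixed $t$ and $\varepsilon\le1$, Theorem 4 thus gives the worst-case advantage of this attack up to universal constants, with no assumption on $\ell$ or $P$.

We illustrate the formula in two settings. Let $H(r)$ be the logarithm of the largest size of an $r$-separated set.

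**Corollary 7.** *Consider the zero–one loss, with $0<\varepsilon\le1$ and $N\varepsilon^2$ sufficiently large.*

1. *Suppose that $H(r)$ is of order $r^{-p}$ as $r\to0$, for some $p>1$. Then $\mathsf G(N,\varepsilon)$ is of order $\varepsilon(N\varepsilon^2)^{-1/(p+1)}$, with constants depending on $p$ and the entropy bounds.*
2. *Let $P$ be uniform on $[0,1]^2$, and let the losses be the indicators of the regions below decreasing staircases with rational corners. Then*
$$\mathsf G(N,\varepsilon)\asymp\frac{\log^{3/4}(N\varepsilon^2)}{\sqrt N}.$$

The proof is in Appendix F. In the first setting, the error is polynomially smaller than both classical bounds when $\varepsilon=N^{-a}$ with $0<a<1/2$. Indeed, stability gives $\varepsilon$, while uniform convergence cannot give less than $\mathsf G(N,1)$, which is of order $N^{-1/(p+1)}$. The second setting is that of monotone classifiers in the plane. There the whole dependence on $\varepsilon$ lies inside a logarithm, so a characterization that lost logarithmic factors could not detect it.

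### C. Gaussian and Rényi Differential Privacy

**Theorem 8.** *Suppose that all differences satisfy (4), and let $0<\varepsilon\le1$. The supremum of $\mathbf E\,\mathrm{gen}(W,S)$ over $\varepsilon$-Gaussian DP algorithms lies between $c\kappa^{-2}\mathsf K(N,\varepsilon)$ and $C\kappa^2\mathsf K(N,\varepsilon)$. The same holds for $(2,\varepsilon^2)$-Rényi DP algorithms.*

The proof is in Appendix G.

*Remark 4.* This equivalence with pure privacy fails for the zero–one loss. Take $N=1$, let $P$ be uniform on $\mathcal W=\mathcal Z=\{1,\dots,k\}$, and let $\ell(w,z)=\mathbf 1\{w\ne z\}$. Then $\mathsf K\le2\varepsilon/k$. With independent standard Gaussians $\eta_w$, the algorithm
$$W=\arg\max_w\big(\eta_w+\varepsilon\mathbf 1\{Z_1=w\}/\sqrt2\big)$$
is $\varepsilon$-Gaussian DP. Differentiating at $\varepsilon=0$ shows that its expected error is asymptotic to $\varepsilon\,\mathbf E[\max_w\eta_w]/(\sqrt2\,k)\asymp\varepsilon\sqrt{\log k}/k$ as $\varepsilon\to0$.

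## IV. High-Probability Bounds

In this section the loss is the zero–one loss. The next result shows that the cost of private selection is additive: it shifts the Bernstein bound for a single fixed hypothesis by $\mathsf K$.

**Theorem 9.** *Consider the zero–one loss, and let $0<\varepsilon\le1$.*

1. *For every $\varepsilon$-DP algorithm and every $u\ge1$,*
$$\mathbf P\Big(|\mathrm{gen}(W,S)|>C\Big(\mathsf K(N,\varepsilon)+\sigma\sqrt{\frac uN}+\frac uN\Big)\Big)\le e^{-u}.$$
2. *For every $u$ with $C\le u\le N\sigma^2$, some $\varepsilon$-DP algorithm satisfies*
$$\mathbf P\Big(|\mathrm{gen}(W,S)|\ge c\Big(\mathsf K(N,\varepsilon)+\sigma\sqrt{\frac uN}+\frac uN\Big)\Big)\ge e^{-u}.$$

The same method shows that approximate privacy permits no more expected overfitting than pure privacy, up to a constant, when $\delta\le\mathsf K$.

**Proposition 10.** *For the zero–one loss and $0<\varepsilon\le1$, every $(\varepsilon,\delta)$-DP algorithm satisfies $|\mathbf E\,\mathrm{gen}(W,S)|\le C\,\mathsf K(N,\varepsilon)+4\delta$.*

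Both results are proved in Appendix H.

## V. Concluding Remarks

For $\varepsilon\le1$, we have determined the worst-case expected generalization error of $\varepsilon$-DP algorithms for every regular loss, up to a factor proportional to the regularity parameter. Privacy controls the class below a critical resolution, and the Gaussian width controls it above that resolution.

Formula (2) needs some regularity assumption. Take two hypotheses whose difference $\Delta$ is symmetric, with $|\Delta|=p^{-2/3}$ with probability $p$ and $|\Delta|=1$ otherwise. As $p\to0$, we have $\mathsf K\to\varepsilon$, while $\mathsf G\le\mathbf E|P_N\Delta|\le N^{-1/2}+p^{1/3}$.

For a general finite class, the natural replacement is
$$\inf_{f_w=a_w+b_w}\Big\{\varepsilon\max_w\|a_w\|_1+\frac1{\sqrt N}\mathbf E\max_w\xi(b_w)\Big\}.$$
The proof of Theorem 3 shows that this bounds $\mathsf G$ from above, up to a constant. We were not able to prove a matching lower bound. The regime $\varepsilon\gg1$ also remains open, as does the zero–one loss under Gaussian privacy.

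## Appendix A: Proof of Lemma 1

The majorizing measure theorem [7, Ch. 2] provides successively finer partitions with $\mathcal P_0=\{F\}$, $|\mathcal P_j|\le2^{2^j}$ and
$$\max_w\sum_j2^{j/2}\operatorname{diam}A_j(w)\le C\gamma(F),$$
where diameters are measured in $L_2(P)$. At the first $J\ge1$ with $2^{2^J}\ge|F|$, replace $\mathcal P_J$ by the partition into singletons. Cells at different depths are regarded as different nodes.

Let $D(A)$ be the smallest integer power of $2$ that is at least $\operatorname{diam}A$, with $D(A)=0$ for singletons. Put $D_j(w)=D(A_j(w))$. Part 3 follows.

Choose a center $t(F)=w_0\in F$. A child $A'$ of $A$ inherits the center of $A$ if $D(A')=D(A)$. Otherwise, $t(A')$ is any point of $A'$. Then $t(A)$ lies in an ancestor of $A$ (possibly $A$ itself) with the same value of $D$, so it is within distance $D(A)$ of every point of $A$. Also, $t(\{w\})=w$. Parts 1 and 2 follow with
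$$h_{j,w}:=f_{t(A_{j+1}(w))}-f_{t(A_j(w))}.$$

For part 4, let $x\ge3$. The probability that $|U_{j,w}|>x2^{j/2}sD_j(w)$ for some $j$ and $w$ is at most
$$\sum_{j\ge0}4\cdot2^{2^{j+1}}e^{-x^22^{j-1}}\le Ce^{-x^2/4}.$$
Outside this event, the maximum is at most $xsT$. Integrating over $x$ completes the proof. $\square$

## Appendix B: Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* Averaging the privacy inequality over the data gives $|M_w|\le e^\varepsilon-1\le2\varepsilon$. This proves the first bound.

For the second, write $f=f'+f''$ with $f'=f\mathbf 1\{|f|\le N\}$. By Jensen's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbf Ee^{X(f')}\le\mathbf Ee^{(P_N-P)f'}\le e^{\|f\|_2^2/N}.\tag{6}$$
Note that (6) does not use privacy. Finally, $|X(f'')|\le2\|f''\|_1\le2\|f\|_2^2/N$. $\square$

Since $X$ is linear, Chernoff's bound gives
$$\mathbf P\big(|X(f)|>3t\|f\|_2/\sqrt N\big)\le2e^{-t^2/2}.\tag{7}$$

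*Proof of Theorem 3.* Fix $r$ with $\Gamma(r)<\infty$, and apply Lemma 1 to an $r$-net $F$. Since $\mathbf EX(f_{w_0})=0$,
$$|\mathbf E\,\mathrm{gen}(W,S)|\le\mathbf E\big|X(f_W-f_{\pi(W)})\big|+\mathbf E\max_{w\in F}\Big|\sum_jX(h_{j,w})\Big|.\tag{8}$$
The first term is at most $2\varepsilon r$. By (7) and parts 3 and 4 of Lemma 1, the second is at most $C\Gamma(r)/\sqrt N$. Take the infimum over $r$. $\square$

## Appendix C: Proof of Lemma 5

The identities $\Phi(0)=0$ and $\nabla\Phi_A(y)=q_y(\cdot\mid A)$ follow by induction from the leaves. Part 1 follows by iterating
$$\max_{A'}\Phi_{A'}-\beta_A^{-1}\log n_A\le\Phi_A\le\max_{A'}\Phi_{A'}.$$

The gradient of $\Phi_A$ is a probability vector supported on $A$. Hence $\Phi_A(y+v)-\Phi_A(y)$ lies in $[\min_Av,\max_Av]$, and so does the corresponding difference for each child. Therefore $\log p_y(A'\mid A)$ changes by at most $\beta_A(\max_Av-\min_Av)$. Summing along a branch proves part 2.

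For $x\in\mathbb R^F$, define
$$V_A:=\min_{t\in\mathbb R}\sum_{w\in A}q_y(w)(x_w-t)^2=q_y(A)\operatorname{Var}_{q_y}(x\mid A).$$
Differentiating the recursion twice gives
$$x^\top\nabla^2\Phi_A\,x=\sum_{A'}p_y(A'\mid A)\,x^\top\nabla^2\Phi_{A'}\,x+\beta_A\operatorname{Var}_{A'\sim p_y(\cdot|A)}\big(\mathbf E_{q_y}[x\mid A']\big).$$
By the law of total variance and summation by parts,
$$x^\top\nabla^2\Phi(y)\,x=\sum_{\text{internal }A}\beta_A\Big(V_A-\sum_{A'}V_{A'}\Big)=\sum_{\text{internal }A}(\beta_A-\beta_{A^-})V_A.$$
Here $A^-$ is the parent of $A$, and $\beta_{A^-}=0$ at the root.

All coefficients in the last sum are nonnegative, so $\Phi$ is convex. The formula also shows that its Hessian is bounded. By part 2 and the definition of $V_A$ as a minimum, the value of $V_A$ at $y+v$ is at least $e^{-[v]}$ times its value at $y$. This proves part 3. $\square$

## Appendix D: Proof of Proposition 6

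We may assume $|F|\ge2$. Apply Lemma 1 to $F$, and end each branch at its first singleton. Let $\lambda>0$ be a small universal constant, to be fixed in Step 4.

**Step 1: Truncation.** Put $\tau_{j,w}:=BD_j(w)^2/(\lambda^2r)$, and define
$$g_{j,w}:=h_{j,w}\mathbf 1\{|h_{j,w}|\le\tau_{j,w}\}-P\big(h_{j,w}\mathbf 1\{|h_{j,w}|\le\tau_{j,w}\}\big),\qquad b_{j,w}:=h_{j,w}-g_{j,w}.$$
Let $g_w=\sum_jg_{j,w}$ and $b_w=\sum_jb_{j,w}$. Then
$$f_w=f_{w_0}+g_w+b_w,$$
and all these functions have mean zero.

A nonzero $h_{j,w}$ is the difference of two distinct members of $F$, so $\|h_{j,w}\|_1>r$. Regularity then gives $\|h_{j,w}\|_3^3\le BD_j(w)^4/r$. The function $b_{j,w}$ is the centered version of $h_{j,w}\mathbf 1\{|h_{j,w}|>\tau_{j,w}\}$, and so
$$\|b_{j,w}\|_2^2\le\frac{\|h_{j,w}\|_3^3}{\tau_{j,w}}\le\lambda^2D_j(w)^2.\tag{9}$$

If $w,w'$ lie in the same cell of $\mathcal P_j$, then $g_{k,w}=g_{k,w'}$ for $k<j$. Also, $|g_{k,w}|\le2\tau_{k,w}$, and $D_k$ at least halves after each nonzero increment. For every $z\in\mathcal Z$, it follows that
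$$|g_w(z)-g_{w'}(z)|\le2\cdot2\cdot\frac43\cdot\frac{BD_j(w)^2}{\lambda^2r}\le\frac{6BD_j(w)^2}{\lambda^2r}.\tag{10}$$

**Step 2: The algorithm and its privacy.** For an internal node $A=A_j(w)$, set
$$\beta_A:=\frac{2^{j/2}}{\lambda\sqrt N\,D_j(w)}.$$
These numbers increase along each branch. Write $g(z)=(g_w(z))_{w\in F}$ and $Y_n=\sum_{i\le n}g(Z_i)$, where $Z_1,Z_2,\dots$ are i.i.d. The algorithm outputs $W\sim q_{Y_N}$, so it is permutation-invariant.

By (10), every $z\in\mathcal Z$ satisfies
$$[g(z)]\le\max_w\sum_j\frac{6B\,2^{j/2}D_j(w)}{\lambda^3r\sqrt N}=\frac{6BT}{\lambda^3r\sqrt N}\le\frac\varepsilon2.\tag{11}$$
The last step uses $T\le C\gamma(F)$ and (5), with $c_0$ a sufficiently small multiple of $\lambda^3$. Replacing one sample changes $Y_N$ by a vector of seminorm at most $\varepsilon$. By part 2 of Lemma 5, the algorithm is $\varepsilon$-DP.

Since $\log n_A\le2^{j+1}$ at depth $j$, part 1 of Lemma 5 gives
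$$\max_wy_w-2\lambda\sqrt N\,T\le\Phi(y)\le\max_wy_w.\tag{12}$$

**Step 3: Comparison with the Gaussian process.** Let $\Sigma$ be the covariance matrix of $g(Z)$, and let $\Xi=(\xi(g_w))_{w\in F}\sim\mathcal N(0,\Sigma)$. We use $\mathbf Eg(Z)=0$, Taylor's formula, part 3 of Lemma 5 and (11). For every $y$,
$$\begin{aligned}
\mathbf E\Phi(y+g(Z))-\Phi(y)&=\mathbf E\int_0^1(1-s)\,g(Z)^\top\nabla^2\Phi(y+sg(Z))\,g(Z)\,ds\\
&\ge\frac{e^{-1/2}}2\operatorname{tr}\big(\Sigma\nabla^2\Phi(y)\big)\ge\frac14\operatorname{tr}\big(\Sigma\nabla^2\Phi(y)\big).
\end{aligned}$$

Let $(\nu_t)$ be a Poisson process of rate $N$, and take $\nu$, $(Z_i)$ and $\Xi$ to be independent. For $t\in[0,1]$, put
$$Q_t:=Y_{\nu_t}+\sqrt{(1-t)N/2}\;\Xi.$$
The jumps $g(Z)$ and the first two derivatives of $\Phi$ are bounded, so we may differentiate under the expectation. With $Z$ independent of $Q_t$ and $0<t<1$,
$$\frac d{dt}\mathbf E\Phi(Q_t)=N\,\mathbf E\big[\Phi(Q_t+g(Z))-\Phi(Q_t)\big]-\frac N4\,\mathbf E\operatorname{tr}\big(\Sigma\nabla^2\Phi(Q_t)\big)\ge0.$$
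Hence $\mathbf E\Phi(Y_{\nu_1})\ge\mathbf E\Phi(\sqrt{N/2}\,\Xi)$.

The sequence $a_n:=\mathbf E\max_wY_n(w)$ is subadditive, and it is nondecreasing by Jensen's inequality. Thus $a_n\le(1+n/N)a_N$, which gives $\mathbf Ea_{\nu_1}\le2a_N$. Using both sides of (12), we obtain
$$2a_N\ge\sqrt{N/2}\;\mathbf E\max_w\Xi_w-2\lambda\sqrt N\,T.\tag{13}$$

**Step 4: The generalization error.** Convexity and $\Phi(0)=0$ imply $\langle q_y,y\rangle\ge\Phi(y)$. By (12) and (13),
$$\mathbf EY_N(W)\ge a_N-2\lambda\sqrt N\,T\ge\sqrt N\Big(\frac13\mathbf E\max_w\Xi_w-3\lambda T\Big).\tag{14}$$

It remains to account for $b_w$. By (9), part 4 of Lemma 1 applies to $\xi(b_{j,w})$ with $s=\lambda$. Since the algorithm is private, (7) shows that it also applies to $X(b_{j,w})$ with $s=3\lambda/\sqrt N$. Therefore
$$\mathbf E\max_w\Xi_w\ge\gamma(F)-C\lambda T,\qquad|\mathbf EP_Nb_W|=|\mathbf EX(b_W)|\le\frac{C\lambda T}{\sqrt N}.$$
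Combining these bounds with (14) and $\mathbf EP_Nf_{w_0}=0$ gives
$$\mathbf E\,\mathrm{gen}(W,S)=\frac{\mathbf EY_N(W)}N+\mathbf EP_Nb_W\ge\frac{\gamma(F)/3-C\lambda T}{\sqrt N}.$$
The constant $C$ does not depend on $\lambda$, and $T\le C\gamma(F)$. A sufficiently small universal $\lambda$ therefore gives the claim. This choice then fixes $c_0$ in Step 2. $\square$

## Appendix E: Proof of Theorem 4

The upper bound is Theorem 3. For the lower bound, note that $\mathsf K\le2\varepsilon\sigma<\infty$. We may assume $\mathsf K>0$.

Put $r=\mathsf K/(2\varepsilon)$ and $\theta=c_0/B<1$. Since $\mathsf K\le\varepsilon r+\Gamma(r)/\sqrt N$, we have $\Gamma(r)\ge\varepsilon r\sqrt N$. Choose a finite $r$-separated set $F$ with $\gamma(F)\ge\theta\varepsilon r\sqrt N$, and set
$$x:=\Big(\frac{\gamma(F)}{\theta\varepsilon r}\Big)^2\ge N,\qquad N':=\lceil x\rceil\le2x.$$
Condition (5) holds at sample size $N'$. Proposition 6 gives a permutation-invariant $\varepsilon$-DP algorithm on $N'$ samples. By symmetry, for every $i\le N'$,
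$$\mathbf Ef_W(Z_i)\ge\frac{\gamma(F)}{4\sqrt{N'}}\ge\frac{\theta\varepsilon r}{4\sqrt2}=\frac{c_0}{8\sqrt2\,B}\,\mathsf K.$$

Given $N$ samples, draw $N'-N$ further independent samples from $P$ and run this algorithm on all $N'$. The result is a mixture of permutation-invariant $\varepsilon$-DP algorithms, with weights that do not depend on the data. It therefore has both properties. Averaging the last inequality over $i\le N$ proves the lower bound. $\square$

## Appendix F: Proof of Corollary 7

Since $\Gamma$ is nonincreasing, every $r>0$ satisfies
$$\min\{\varepsilon r,\Gamma(r)/\sqrt N\}\le\mathsf K(N,\varepsilon)\le\varepsilon r+\Gamma(r)/\sqrt N.\tag{15}$$

*Part 1.* By (3) and $|\Delta|\le2$, we have $\|\Delta\|_2^2\asymp\|\Delta\|_1$. The inequalities of Sudakov and Dudley [7] give, for small $r$,
$$c\sqrt{rH(r)}\le\Gamma(r)\le C\Big(\sqrt{rH(r)}+\int_r^2\sqrt{H(s)/s}\,ds\Big).$$
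Thus $\Gamma(r)$ is of order $r^{(1-p)/2}$. Apply (15) with $r=(N\varepsilon^2)^{-1/(p+1)}$, and then Theorem 4.

*Part 2.* Let $U_n=\mathbf E\sup_w|P_nf_w|$. The up-right matching theorem [23]–[25] gives $U_n\asymp n^{-1/2}\log^{3/4}n$. We show that $\Gamma(1/k)\asymp\log^{3/4}k$ for large integers $k$.

For the upper bound, (15) and Theorem 4 give
$$\min\{1/k,\ \Gamma(1/k)/\sqrt n\}\le\mathsf K(n,1)\le CU_n.$$
When $n=k^3$, the right side is less than $1/k$. Hence $\Gamma(1/k)\le C\log^{3/4}k$.

For the lower bound, we use chaining with Bernstein's inequality [7, Sec. 4.5]. Together with the majorizing measure theorem, it states that if $F$ is finite, $w_0\in F$ and all $|f_w|\le1$, then
$$\mathbf E\max_{w\in F}|P_n(f_w-f_{w_0})|\le C\Big(\frac{\gamma(F)}{\sqrt n}+\frac{\log|F|}n\Big).\tag{16}$$
Let $F$ consist of the staircases on the grid of mesh $1/k$, including the empty region. Then $|F|\le4^k$. Every region in the class lies between two members of $F$ whose areas differ by at most $2/k$. By (16),
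$$U_n\le\frac2k+C\Big(\frac{\gamma(F)}{\sqrt n}+\frac kn\Big).$$
Every point of $F$ is within $L_2$ distance $\sqrt{2/k}$ of a maximal $(1/k)$-separated subset of $F$. The Gaussian maximal inequality therefore gives $\gamma(F)\le\Gamma(1/k)+C$. Taking $n=k^2$ yields $\Gamma(1/k)\ge c\log^{3/4}k-C$.

Finally, use (15) with $r=(N\varepsilon^2)^{-1/2}$ for the upper bound and $r=(N\varepsilon^2)^{-1/4}$ for the lower bound, and apply Theorem 4. $\square$

## Appendix G: Proof of Theorem 8

The output laws of an $(\varepsilon/2)$-DP algorithm on neighboring datasets are a post-processing of randomized response with error probability $1/(1+e^{\varepsilon/2})$ [26]. For $\varepsilon\le1$, this error probability is at least that of the sign test between $\mathcal N(\pm\varepsilon/2,1)$. Hence $(\varepsilon/2)$-DP implies $\varepsilon$-Gaussian DP. By data processing, the latter implies $(2,\varepsilon^2)$-Rényi DP. Both lower bounds now follow from Theorem 4 with $B=\kappa^2$, because $\mathsf K(N,\varepsilon/2)\ge\mathsf K(N,\varepsilon)/2$.

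It remains to prove the upper bound under Rényi DP. Joint convexity of the $\chi^2$-divergence gives $\chi^2(P_{W|Z_i=z}\|P_W)\le2\varepsilon^2$. Consequently, $\mathbf E\|M_W\|_2^2\le2\varepsilon^2$. Hölder's inequality and (4) give $\|\Delta\|_2\le\kappa^2\|\Delta\|_1$. The first term of (8) is therefore at most $\sqrt2\,\kappa^2\varepsilon r$.

For the second term, put $R=\max\{1,\|M_W\|_2\}$, so that $\mathbf ER^2\le3$. Let $f$ be a scalar multiple of a difference, and split $f=f'+f''$ as in Appendix B. Then
$$|X(f'')|/R\le\|f''\|_2\le\|f\|_4^2/N\le\kappa^2\|f\|_2^2/N.$$
Since $e^{X(f')/R}\le1+e^{X(f')}$, inequality (6) gives
$$\mathbf Ee^{X(f)/R}\le2\exp\big(2\kappa^2\|f\|_2^2/N\big).$$
Thus part 4 of Lemma 1 applies to $X(h_{j,w})/R$ with $s=2\kappa/\sqrt N$. By the Cauchy–Schwarz inequality, the second term of (8) is at most $C\kappa\,\Gamma(r)/\sqrt N$. Take the infimum over $r$. $\square$

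## Appendix H: Proofs of Theorem 9 and Proposition 10

Fix $k>\mathsf K(N,\varepsilon)$ and put $r=k/\varepsilon$. By (15), $\Gamma(r)\le k\sqrt N$. Let $F$ be an $r$-net. By (3), its $L_2$ distances are at least $\sqrt{r/2}$. Sudakov's inequality gives
$$\log|F|\le C\,\Gamma(r)^2/r\le CNk.$$
Hence (16) yields, for any $w_0\in F$,
$$\mathbf E\max_{w\in F}|P_N(f_w-f_{w_0})|\le Ck.\tag{17}$$
The remainder $\Delta_w=f_w-f_{\pi(w)}$ has mean zero and satisfies $\|\Delta_w\|_1\le r$, $\|\Delta_w\|_2\le2\sigma$ and $|\Delta_w|\le2$.

*Proof of Proposition 10.* The joint law of $(W,Z_i)$ and the product of its marginals satisfy the $(\varepsilon,\delta)$ inequality in both directions. Apply these inequalities to the positive and negative parts of $\Delta_w(z)$, which take values in $[0,2]$. This gives
$$|\mathbf E\Delta_W(Z_i)|\le(e^\varepsilon-1)r+4\delta\le2k+4\delta.$$
Combine this with (17), and let $k\downarrow\mathsf K$. $\square$

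*Proof of Theorem 9, part 1.* By Talagrand's concentration inequality [27], with probability at least $1-e^{-u}$,
$$\max_{w\in F}|P_Nf_w|\le C\Big(\mathbf E\max_{w\in F}|P_Nf_w|+\sigma\sqrt{\frac uN}+\frac uN\Big).$$
By (17), the expectation on the right is at most $Ck+\sigma/\sqrt N$.

Next, condition on $W=w$ and $Z_1,\dots,Z_{i-1}$. By Bayes' rule and privacy, the conditional density of $Z_i$ with respect to $P$ lies in $[e^{-\varepsilon},e^\varepsilon]$. For $|t|\le1/2$, it follows that
$$\mathbf E\big[e^{t\Delta_w(Z_i)}\mid W=w,Z_1,\dots,Z_{i-1}\big]\le1+2|t|\varepsilon r+11t^2\sigma^2.$$
Iterate over $i$ and apply Markov's inequality. For $0<t\le1/2$, with probability at least $1-2e^{-u}$,
$$|P_N\Delta_W|\le2k+11t\sigma^2+\frac u{tN}.$$
Choose $t=\min\{1/2,\sqrt{u/N}/\sigma\}$. To finish, add the two estimates, replace $u$ by $u+\log3$, and let $k\downarrow\mathsf K$.

*Part 2.* In the stated range of $u$, we have $u/N\le\sigma\sqrt{u/N}$.

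Suppose first that $\mathsf K\ge\sigma\sqrt{u/N}$. The algorithm of Theorem 4 has $\mathbf E|\mathrm{gen}|\ge c\mathsf K$. Integrating part 1 gives $\mathbf E\,\mathrm{gen}^2\le C\mathsf K^2$. By the Paley–Zygmund inequality, $|\mathrm{gen}|\ge c\mathsf K$ with probability at least a positive universal constant. This exceeds $e^{-u}$ once $u\ge C$.

Suppose instead that $\mathsf K<\sigma\sqrt{u/N}$. Output a fixed hypothesis whose loss has variance at least $\sigma^2/2$. Let $p\in[\sigma^2/2,1/2]$ be the probability of its less likely loss value. The reverse Chernoff bound [28] states that
$$\mathbf P\big(\mathrm{Bin}(N,p)\ge(1+a)Np\big)\ge e^{-9a^2Np}$$
whenever $0<a\le1/2$ and $a^2Np\ge3$. For $27\le u\le N\sigma^2$, both conditions hold with $a=\sqrt{u/(9Np)}$. Hence $|\mathrm{gen}|\ge ap\ge c\sigma\sqrt{u/N}$ with probability at least $e^{-u}$. $\square$

## References

[1] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," *STOC*, 2015.

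[2] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "Algorithmic stability for adaptive data analysis," *STOC*, 2016.

[3] B. Kulynych and S. Asoodeh, "Integral probability boundaries," arXiv:2610.38036, 2026.

[4] B. Rodríguez-Gálvez, G. Bassi, and M. Skoglund, "Upper bounds on the generalization error of private algorithms for discrete data," *IEEE Trans. Inf. Theory*, 2021.

[5] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," *NeurIPS*, 2017.

[6] Y. Liu, C. H. M. Shiu, L. Wang, and D. Gündüz, "On the generalization error of differentially private algorithms via typicality," arXiv:2601.08386, 2026.

[7] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, 2nd ed., Springer, 2021.

[8] W. Bednorz and R. Latała, "On the boundedness of Bernoulli processes," *Ann. of Math.*, 2014.

[9] J. Liu and I. Zadik, "A Bayesian proof of the Bernoulli theorem," arXiv:2608.11031, 2026.

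[10] A. Asadi, E. Abbe, and S. Verdú, "Chaining mutual information and tightening generalization bounds," *NeurIPS*, 2018.

[11] J. Liu, "Two-sided bounds for entropic optimal transport via a rate-distortion integral," arXiv:2604.14061, 2026.

[12] Y. Chu and M. Raginsky, "Upper and lower bounds on expected soft maxima of Gaussian processes," arXiv:2606.22611, 2026.

[13] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[14] I. Mironov, "Rényi differential privacy," *IEEE CSF*, 2017.

[15] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. Roy. Statist. Soc. B*, 2022.

[16] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, 2001.

[17] Y. Bu, S. Zou, and V. V. Veeravalli, "Tightening mutual information-based bounds on generalization error," *IEEE J. Sel. Areas Inf. Theory*, 2020.

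[18] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[19] D. McFadden, "Modelling the choice of residential location," in *Spatial Interaction Theory and Planning Models*, North-Holland, 1978.

[20] D. Ruelle, "A mathematical reformulation of Derrida's REM and GREM," *Comm. Math. Phys.*, 1987.

[21] J. Błasiok, M. Bun, A. Nikolov, and T. Steinke, "Towards instance-optimal private query release," *SODA*, 2019.

[22] S. Yeom, I. Giacomelli, M. Fredrikson, and S. Jha, "Privacy risk in machine learning: Analyzing the connection to overfitting," *IEEE CSF*, 2018.

[23] P. W. Shor, "The average-case analysis of some on-line algorithms for bin packing," *Combinatorica*, 1986.

[24] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, 1989.

[25] W. T. Rhee and M. Talagrand, "Exact bounds for the stochastic upward matching problem," *Trans. Amer. Math. Soc.*, 1988.

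[26] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *ICML*, 2015.

[27] O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *C. R. Math. Acad. Sci. Paris*, 2002.

[28] P. Klein and N. E. Young, "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms," *SIAM J. Comput.*, 2015.
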